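# Unbiased Risk Estimation for Penalized Empirical Likelihood Estimator with Weak Linear Moment Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The empirical likelihood information criterion (ELIC) tunes the penalized empirical likelihood estimator by estimating a Kullback–Leibler risk. Its derivation requires a well identified parameter. We determine when it remains unbiased under weak identification. We consider a fixed number of overidentifying linear moment restrictions, all weak, whose coefficients are bounded and have a nonsingular covariance matrix. In the Gaussian limit problem, the ELIC is unbiased if and only if two conditions hold: the variance of the moment function is a scalar function of the parameter times a fixed matrix, and the penalty is a quadratic polynomial divided by that scalar function. Both conditions hold in homoskedastic instrumental variable models with a ridge penalty divided by the residual variance. For the $L_1$, $L_2$, SCAD, and minimax concave penalties, scaled to have nontrivial limits, the ELIC strictly underestimates the asymptotic risk, and no criterion is asymptotically unbiased on an open set of local parameters.

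*Keywords:* Information criterion, Weak instruments, Kronecker product.

## 1. Introduction

Penalized estimation of moment restriction models is most attractive when the data carry little information about the parameter. This is also the situation in which the usual asymptotic approximations are least reliable.

Hong, Preston, and Shum (2003) developed model selection criteria based on the empirical likelihood (EL). For the penalized empirical likelihood (PEL) estimator of Leng and Tang (2012), Ando and Sueishi (2019) proposed the empirical likelihood information criterion (ELIC), which estimates the expected Kullback–Leibler information criterion (KLIC). Their bias correction follows Konishi and Kitagawa (1996) and rests on an expansion of the estimator around a fixed point.

Under weak identification there is no such point, because the estimator has a random limit (Staiger and Stock 1997; Stock and Wright 2000; Guggenberger and Smith 2005). The ELIC can nevertheless be computed, and its correction term responds to the flatness of the objective function. It is therefore natural to ask for which models and penalties the correction is still right.

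This paper answers the question for overidentified linear moment restrictions of fixed dimension that are all weak and have bounded, nondegenerate coefficients. In the Gaussian limit problem, we classify all covariance matrices and all nonnegative lower semicontinuous penalties that are bounded on some ball. The ELIC is unbiased exactly when the variance of the moment function is $\sigma^2(\theta)\Omega_0$ and the penalty is a quadratic polynomial divided by $\sigma^2(\theta)$. We then transfer the classification to the actual ELIC for ratios of quadratic polynomials and for four standard penalties. Whenever the ELIC fails in these cases, no other criterion is unbiased on an open set of local parameters.

Several earlier results are close to ours. For least squares over a closed set, Hansen and Sokol (2014) identified a Takeuchi-type trace with a divergence and represented its bias by a singular measure. Our Theorem 3.1 adapts their argument to a penalized saddle point. Tibshirani (2015) and Mikkelsen and Hansen (2018) evaluated such terms for discontinuous regression estimators. Mukherjee, Chen, Wang, and Zhu (2015) and Hansen (2018) established unbiased risk estimation for unweighted reduced-rank estimators, which corresponds to the unpenalized case of our sufficient condition.

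It is also known that the continuously updated GMM objective is a Rayleigh quotient under homoskedasticity and may have non-global local minima otherwise (Moreira, Newey, and Sharifvaghefi 2026). Srebro and Jaakkola (2003) and Trager, Kohn, and Bruna (2020) gave similar examples for weighted low-rank approximation. Our main contribution is the necessity part of Theorem 3.2, which replaces such examples by a statement about every covariance matrix and every penalty in the above class. To our knowledge, it is new even without a penalty, apart from the smallest case, which is closely related to a theorem of Banchoff (1970) on surfaces.

## 2. PEL Estimator and Its Limit Problem

We observe independent random vectors $y_1,\dots,y_n$ with common distribution $\mu_n$. The moment function is
$$m(y,\theta)=X(y)b(\theta),\qquad b(\theta)=(1,\theta')',\qquad \theta\in\mathbb R^p,$$
where $X(y)$ is an $r\times(p+1)$ matrix and $r>p\ge1$. The instrumental variable (IV) model with outcome $w$, regressors $x$, and instruments $z$ has $X=z(w,-x')$.

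The PEL estimator $(\hat\theta_n,\hat\lambda_n)$ solves
$$\min_\theta\max_\lambda\Big\{2\sum_{i=1}^n\log\big(1-\lambda'm(y_i,\theta)\big)+\rho_n(\theta)\Big\},$$
where $\lambda$ ranges over the values for which the logarithms are defined. An additive penalty with regularization parameter $\kappa$ corresponds to $\rho_n(\theta)=2n\sum_jp_\kappa(\theta_j)$.

Let $\gamma$ collect $\lambda$ and the components of $\theta$ that are estimated to be nonzero. Put $\phi_i=\partial\log(1-\lambda'm(y_i,\theta))/\partial\gamma$ and $\psi_i=\phi_i+(2n)^{-1}\partial\rho_n/\partial\gamma$. The criterion of Ando and Sueishi (2019) is
$$\mathrm{ELIC}=2\sum_{i=1}^n\log\big(1-\hat\lambda_n'm(y_i,\hat\theta_n)\big)-2\hat\beta_n,\qquad
\hat\beta_n=\mathrm{tr}\Big(\Big[-\sum_i\frac{\partial\psi_i}{\partial\gamma'}\Big]^{-1}\sum_i\psi_i\phi_i'\Big),$$
with all terms evaluated at the estimator. On the same scale, their KLIC loss is
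$$L_n=2n\int\log\big(1-\hat\lambda_n'm(y,\hat\theta_n)\big)\,d\mu_n(y).$$

We now describe the limits of these objects. Let $N=r(p+1)$, and let $\Sigma$ be a positive definite $N\times N$ matrix, which will be the limiting variance of $\mathrm{vec}\,X$. The variance of $Xb$ is then $\Omega(b)=(b\otimes I_r)'\Sigma(b\otimes I_r)$. For $\xi\in\mathbb R^N$, define the $r\times(p+1)$ matrix $Y=Y(\xi)$ by $\mathrm{vec}\,Y=\Sigma^{1/2}\xi$, and put
$$Q_\xi(b)=b'Y'\Omega(b)^{-1}Yb,\qquad F_\xi(\theta)=Q_\xi(b(\theta))+\rho(\theta),\qquad f(\xi)=\inf_\theta F_\xi(\theta).$$
Here $\rho$ is a *limit penalty*, by which we mean a lower semicontinuous function $\mathbb R^p\to[0,\infty]$ that is bounded on some open ball. Infinite values represent restrictions on the parameter space. Local minimizers are always understood to have finite value.

The function $\|\xi\|^2-f(\xi)$ is finite and convex, as we verify in the supplement. Hence $e(\xi)=\nabla f(\xi)/2$ exists almost everywhere, and the distributional Laplacian decomposes as
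$$\tfrac12\Delta f=\beta(\xi)\,d\xi-\nu, \tag{2.1}$$
where $\nu$ is a nonnegative measure that is singular with respect to Lebesgue measure. We define
$$\mathcal E(\xi)=\|e(\xi)\|^2-2\beta(\xi),\qquad \mathcal L(\xi,\tau)=2\tau'e(\xi)-\|e(\xi)\|^2 .$$

## 3. Unbiasedness of the Information Criterion

Our conditions are as follows.

**(A.1)** $X$ is bounded. Under some distribution $\mu_0$, $\mathrm{vec}\,X$ has mean zero and positive definite variance $\Sigma$.

**(A.2)** With $u=\Sigma^{-1/2}\mathrm{vec}\,X$, we have $\sqrt n\int u\,d\mu_n\to\tau\in\mathbb R^N$ and $\int uu'\,d\mu_n\to I_N$.

**(A.3)** One of the following holds.

1. $\rho_n(\theta)=b(\theta)'R_1b(\theta)/b(\theta)'S_{1n}b(\theta)$, where $R_1$ is positive semidefinite and $S_{1n}$ converges in probability to a positive definite $S_1$. We obtain $\rho$ by replacing $S_{1n}$ with $S_1$.
2. $\rho_n=\rho$ is $c\|\theta\|_1$ or $c\|\theta\|_2^2$, with $c>0$.
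3. $\rho_n$ comes from the SCAD penalty (Fan and Li 2001) or the minimax concave penalty (Zhang 2010), with a fixed shape parameter and with $\sqrt n\kappa$ a positive constant. Its limit is $\rho(\theta)=c\,\#\{j:\theta_j\ne0\}$ for some $c>0$.

Boundedness in (A.1) ensures that the loss is defined. Condition (A.2) is the weak instrument sequence of Staiger and Stock (1997), with local misspecification allowed. The model is correct in the limit if $Y(\tau)b(\theta)=0$ for some $\theta$. In (A.3), the choice $R_1=0$ gives the EL estimator, and the rates in cases 2 and 3 are those at which the penalty neither vanishes nor dominates.

Let $E_\tau$ denote expectation under $\xi\sim N(\tau,I_N)$, and let $\varphi$ be the standard normal density on $\mathbb R^N$.

**Theorem 3.1.** *For every limit penalty and every $\tau$, $\mathcal E$ and $\mathcal L$ are integrable and*
$$E_\tau[\mathcal E(\xi)]-E_\tau[\mathcal L(\xi,\tau)]=-2\int\varphi(\xi-\tau)\,d\nu(\xi). \tag{3.1}$$
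*If conditions (A.1)–(A.3) hold, then $(\mathrm{ELIC},L_n)$ converges in distribution to $(\mathcal E(\xi),\mathcal L(\xi,\tau))$ with $\xi\sim N(\tau,I_N)$.*

The question is therefore when $\nu$ vanishes. The next theorem is our main result.

**Theorem 3.2.** *Let $r>p\ge1$, let $\Sigma$ be positive definite, and let $\rho$ be a limit penalty. The following statements are equivalent.*

*(a) $\nu=0$.*

*(b) For every $\xi$, every local minimizer of $F_\xi$ is a global minimizer.*

*(c) There are positive definite matrices $S$ and $\Omega_0$ and a positive semidefinite matrix $R$ such that, for all $b\in\mathbb R^{p+1}$ and $\theta\in\mathbb R^p$,*
$$\Omega(b)=(b'Sb)\,\Omega_0,\qquad \rho(\theta)=\frac{b(\theta)'R\,b(\theta)}{b(\theta)'S\,b(\theta)}. \tag{3.2}$$

The same matrix $S$ appears in both parts of (3.2), so the covariance dictates the form of the penalty. An arbitrarily small departure from (3.2) makes $\nu$ nonzero, and so does any restriction of the parameter space. Overidentification cannot be dropped: if $r=p$ and $\rho=0$, then $f=0$ for every $\Sigma$.

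We call a sequence of statistics *asymptotically unbiased at $\tau$* if, under every sequence satisfying (A.2) with this $\tau$, it has a limit distribution with mean $E_\tau[\mathcal L(\xi,\tau)]$.

**Corollary 3.3.** *Suppose that conditions (A.1)–(A.3) hold. If (c) holds, then the ELIC is asymptotically unbiased at every $\tau$. Otherwise, its asymptotic bias (3.1) is strictly negative at every $\tau$, and no sequence of statistics is asymptotically unbiased at all $\tau$ in a nonempty open set.*

All proofs are in the supplement.

The penalty in (3.2) is bounded and continuous. Thus the $L_1$, $L_2$, SCAD, and minimax concave penalties always fall under the second alternative, even in a homoskedastic model. This contrasts with the Lasso in linear regression, whose degrees of freedom have an unbiased estimator (Zou, Hastie, and Tibshirani 2007).

The theorem also identifies a penalty that works. In the IV model, the $r\times r$ blocks of $\Sigma$ are symmetric, so the first part of (3.2) says that $\Sigma=S\otimes\Omega_0$. This holds with $b(\theta)'Sb(\theta)=\mathrm{Var}(w-x'\theta)$ if, under $\mu_0$, $(w,x')$ has conditional mean zero and constant conditional variance given $z$. The feasible penalty
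$$\rho_n(\theta)=\frac{c\,\|\theta\|_2^2}{n^{-1}\sum_i(w_i-x_i'\theta)^2}$$
then makes the ELIC asymptotically unbiased for every $c\ge0$ and every $\tau$, including the case of irrelevant instruments.

When (3.2) holds and $\Sigma=S\otimes\Omega_0$, the limit of the correction term is explicit. Let $Z=\Omega_0^{-1/2}YS^{-1/2}$. Let $l_0<\dots<l_p$ and $v_0,\dots,v_p$ be the eigenvalues and unit eigenvectors of $Z'Z+S^{-1/2}RS^{-1/2}$. Then, almost everywhere,
$$\beta=r-\sum_{j=1}^p\frac{\|Zv_0\|^2+\|Zv_j\|^2}{l_j-l_0}. \tag{3.3}$$
As $l_1\to\infty$ with $l_0$ bounded, this tends to $r-p$, the correction in the AIC of Hong, Preston, and Shum (2003).

When (3.2) fails, the bias can be large even with a single parameter.

**Proposition 3.4.** *Let $p=1$, $r\ge2$, $\rho=0$, and $\tau=0$. There is a family of IV models satisfying (A.1) along which the bias (3.1) converges to*
$$-2\Big(E\Big[\max_{k\le r}\alpha_k^2\Big]-1\Big),$$
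*where $\alpha_1,\dots,\alpha_r$ are independent standard normal variables.*

This limit is $-4/\pi$ for $r=2$ and is asymptotic to $-4\log r$ as $r\to\infty$. For comparison, the AIC charges 2 for one parameter. In these models, the EL estimator uses its one parameter to remove the worst-fitting moment restriction, and the ELIC does not account for the search.

Two limitations should be noted. First, open sets of $\tau$ contain locally misspecified models. Although the ELIC itself is also biased at correctly specified points when (c) fails, we do not know whether another criterion can be unbiased at those points alone. Second, (A.1) and (A.2) exclude models in which some coefficients are strongly identified. We leave both questions open.

## Appendix

The proofs are collected in the supplement that follows the references.

---

# Supplement

We use three standard facts.

- **(F.1)** The distributional Hessian of a finite convex function on $\mathbb R^N$ is a Radon measure with positive semidefinite values (Evans and Gariepy 1992, Section 6.3).
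- **(F.2)** This measure vanishes on sets of zero $(N-1)$-dimensional Hausdorff measure (Ambrosio, Fusco, and Pallara 2000, Lemma 3.76).
- **(F.3)** If a smooth map $\Phi(t,\xi)$ has a surjective derivative in $\xi$, then zero is a regular value of $\Phi(\cdot,\xi)$ for almost every $\xi$ (Guillemin and Pollack 1974, Section 2.3). For such $\xi$, a square system has only nondegenerate solutions, and an overdetermined system has none.

For $b\ne0$, let $\Pi_b$ be the orthogonal projection onto $\mathcal N_b=\{\Sigma^{1/2}(b\otimes\ell):\ell\in\mathbb R^r\}$. Since $\xi'\Sigma^{1/2}(b\otimes\ell)=\ell'Yb$, we have
$$Q_\xi(b)=\|\Pi_b\xi\|^2,$$
and $\Pi_b\xi=0$ if and only if $Y(\xi)b=0$. The map $b\mapsto\Pi_b$ is smooth on the compact projective space $\mathbb P$ of directions in $\mathbb R^{p+1}$. Distinct directions give subspaces $\mathcal N_b$ that meet only at zero. We write $\Pi_\theta$ and $Q_\xi(\theta)$ when $b=b(\theta)$.

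## A Proof of Theorem 3.1

**The bias formula.** The function
$$\tfrac12\{\|\xi\|^2-f(\xi)\}=\tfrac12\sup_\theta\{\|\xi-\Pi_\theta\xi\|^2-\rho(\theta)\}$$
is finite and convex. By (F.1), its Laplacian is a nonnegative measure, which we write as $(N-\beta)\,d\xi+\nu$. This gives (2.1) and $\beta\le N$.

Let $f$ be differentiable at $\xi$, and let $\theta_k$ be a minimizing sequence for $F_\xi$ with $b(\theta_k)\to b$ in $\mathbb P$. Passing to the limit in $f(\zeta)\le F_\zeta(\theta_k)$ gives $f(\zeta)\le f(\xi)+\|\Pi_b\zeta\|^2-\|\Pi_b\xi\|^2$ for all $\zeta$. Equality holds at $\zeta=\xi$, so
$$e(\xi)=\Pi_b\xi. \tag{S.1}$$
In particular, $\|e\|\le\|\xi\|$ and $\xi'e=\|e\|^2$.

Integrate the Laplacian of the convex function against $\varphi(\xi-\tau)\chi(\xi/k)$, where $\chi$ is a smooth radially nonincreasing cutoff with $\chi(0)=1$. Integrating by parts and letting $k\to\infty$ yields
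$$E_\tau[(\xi-\tau)'(\xi-e)]=E_\tau[N-\beta]+\int\varphi(\xi-\tau)\,d\nu.$$
Both terms on the right are nonnegative and therefore finite. Hence
$$E_\tau[(\xi-\tau)'e]=E_\tau[\beta]-\int\varphi(\xi-\tau)\,d\nu. \tag{S.2}$$
Since $\mathcal L=\|e\|^2-2(\xi-\tau)'e$, we obtain (3.1).

**Properties of almost every $\xi$.** Assume (A.3). Extend $\rho$ to the directions $b=(0,\vartheta')'$ at infinity by $b'R_1b/b'S_1b$ in case 1, by $\infty$ in case 2, and by $c\,\#\{j:\vartheta_j\ne0\}$ in case 3. The extension $\bar\rho$ is lower semicontinuous on $\mathbb P$, and each of its values is a limit of values of $\rho$ along a sequence converging to that direction. Thus $Q_\xi+\bar\rho$ attains the minimum $f(\xi)$, and (S.1) applies to each minimizer.

For almost every $\xi$, $f$ is differentiable and $Y$ has rank $p+1$. Then $e(\xi)$ is a nonzero element of $\mathcal N_b$ for every minimizer $b$, so the minimizer is unique.

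The derivative of $Q_\xi$ at $b$ in a direction $d$ is $2\ell'Yd-\ell'(\partial_d\Omega)\ell$, where $\ell=\Omega(b)^{-1}Yb\ne0$. If $b,d_1,\dots,d_q$ are linearly independent, then the vectors $Yd_j$ can be varied freely with $Yb$ fixed. The $q$ directional derivatives therefore have a surjective derivative in $\xi$, and (F.3) applies to first-order conditions. We use it for finitely many charts, supports, and sign patterns. For almost every $\xi$, it gives the following.

1. The minimizer is a finite point $\hat\theta$. This is immediate in case 2. In case 1, a minimizer at infinity would solve $p$ equations in $p-1$ unknowns. In case 3, a minimizer $(0,\vartheta')'$ with $q$ nonzero entries would be a critical point of $Q_\xi$ on the $q$-dimensional projective subspace spanned by those coordinates and the first one. This gives $q$ equations in $q-1$ unknowns.
2. With $J=\{j:\hat\theta_j\ne0\}$, the Hessian of $F_\xi$ in $\theta_J$ is nonsingular at $\hat\theta$.
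3. If $\rho$ is smooth, then $J=\{1,\dots,p\}$. For the $L_1$ penalty, $|\partial_jQ_\xi(\hat\theta)|\ne c$ for $j\notin J$. A failure of either claim would again give an overdetermined system.

**Convergence of the estimator.** Put $u_i=u(y_i)$, $\xi_n=n^{-1/2}\sum_iu_i$, and $V_n=n^{-1}\sum_iu_iu_i'$. Then $\xi_n\to_dN(\tau,I_N)$ and $V_n\to_pI_N$. By almost sure representation, it suffices to treat a sequence of samples along which $\xi_n\to\xi$, $V_n\to I_N$, and $S_{1n}\to S_1$, where $\xi$ has the properties above.

Because $u$ is bounded,
$$G_n(a)=\sum_i\log(1+n^{-1/2}u_i'a)\ \to\ G(a)=\xi'a-\tfrac12\|a\|^2$$
in $C^2$ on compact sets. With $\lambda=-\ell/\sqrt n$, the PEL objective is $2G_n(a)+\rho_n(\theta)$ at $a=\Sigma^{1/2}(b(\theta)\otimes\ell)$.

The function $G_n$ is concave, vanishes at zero, and is eventually negative on the sphere of radius $2\|\xi\|+1$. Its maximizer over $\mathcal N_b$ thus lies inside this sphere and converges to $\Pi_b\xi$ uniformly in $b$. Hence the profile $Q_n(\theta)=2\max_{a\in\mathcal N_{b(\theta)}}G_n(a)$ converges uniformly to $Q_\xi(\theta)$. By the envelope theorem, its gradient converges locally uniformly.

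In each case, $\rho_n(\hat\theta)\to\rho(\hat\theta)$, and $\liminf\rho_n(\theta_n)\ge\bar\rho(b)$ whenever $b(\theta_n)\to b$ in $\mathbb P$. By uniqueness, every sequence of approximate minimizers of $Q_n+\rho_n$ converges to $\hat\theta$. So $\hat\theta_n$ eventually exists, $\hat\theta_n\to\hat\theta$, and the corresponding point $\hat a_n$ converges to $e(\xi)$.

The support of $\hat\theta_n$ is eventually $J$. For smooth $\rho$, this follows from property 3. For the $L_1$ penalty, $\hat\theta_{nj}\ne0$ implies $|\partial_jQ_n(\hat\theta_n)|=c$, which property 3 eventually excludes for $j\notin J$. In case 3, setting a component $\hat\theta_{nj}\to0$ to zero changes $Q_n$ by $O(|\hat\theta_{nj}|)$. It lowers $\rho_n$ by at least a constant times $\min(\sqrt n|\hat\theta_{nj}|,1)$, so the component must already be zero.

**Convergence of the criterion and the loss.** The trace $\hat\beta_n$ is invariant under linear reparametrization, so we take $\gamma=(\theta_J',\ell')'$ and write $D=\partial a/\partial\gamma'$. At the estimator, $\sum_i\psi_i=0$, and hence
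$$\sum_i\psi_i\phi_i'=-D'\nabla^2G_n(\hat a_n)D-\frac1{4n}\frac{\partial\rho_n}{\partial\gamma}\frac{\partial\rho_n}{\partial\gamma'}\to D'D.$$
Moreover,
$$-\sum_i\frac{\partial\psi_i}{\partial\gamma'}\to H=-\frac{\partial^2\{G(a)+\rho/2\}}{\partial\gamma\,\partial\gamma'}.$$
The $\ell$-block of $H$ is $\Omega(b(\hat\theta))$, and its Schur complement is $-\frac12\nabla^2_{\theta_J}F_\xi(\hat\theta)$. Thus $H$ is nonsingular and $\hat\beta_n\to\mathrm{tr}(H^{-1}D'D)$.

The preceding convergence argument also applies to $F_\zeta$ as $\zeta\to\xi$. Its minimizers approach $\hat\theta$ and eventually have support $J$. They are therefore given by the implicit function theorem applied to $D'(\zeta-a)+\frac12\partial\rho/\partial\gamma=0$. It follows that $e$ is smooth near $\xi$, with Jacobian $DH^{-1}D'$ at $\xi$. Hence $\beta(\xi)=\mathrm{tr}(H^{-1}D'D)$.

Finally, $2G_n(\hat a_n)\to2G(e)=\|e\|^2$. By (A.2) and Taylor's theorem,
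$$L_n=2n\int\log(1+n^{-1/2}u'\hat a_n)\,d\mu_n\to2\tau'e-\|e\|^2.\qquad\square$$

## B Proof of Theorem 3.2

We say that $\theta_0$ is *regular for $\xi$* if $Y(\xi-\Pi_{\theta_0}\xi)$ has rank $p$. This matrix always annihilates $b(\theta_0)$. Regularity therefore means that $\Pi_b(\xi-\Pi_{\theta_0}\xi)\ne0$ for every other direction $b$. It is an open condition in $\theta_0$ and is unchanged by rescaling $\xi$. Consider the statement

(b′) For every $\xi$, every regular local minimizer of $F_\xi$ is global.

Clearly (b) implies (b′). Step 1 shows that (a) implies (b′), Steps 2 and 3 show that (b′) implies (c), and Step 4 shows that (c) implies (a) and (b).

**Step 1: (a) implies (b′).** Let $\theta_0$ be regular for $\xi$. Suppose that it minimizes $F_\xi$ on a closed ball $B$ centered at $\theta_0$, but not globally. Put $\xi^0=\Pi_{\theta_0}\xi$, $\xi^1=\xi-\xi^0$, and $\zeta(s)=s\xi^1+\xi^0/s$ for $s\ge1$. Then
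$$F_{\zeta(s)}(\theta)-F_{\zeta(s)}(\theta_0)=s^2\|\Pi_\theta\xi^1\|^2-s^{-2}\|\xi^0-\Pi_\theta\xi^0\|^2+2\xi^{1\prime}\Pi_\theta\xi^0+\rho(\theta)-\rho(\theta_0). \tag{S.3}$$
The derivative in $s$ is at least $2\|\Pi_\theta\xi^1\|^2$. By regularity, $\theta_0$ is the only minimizer of $F_{\zeta(s)}$ on $B$ when $s>1$. By compactness of $\mathbb P$, we also have $\delta=\inf_{\theta\notin B}\|\Pi_\theta\xi^1\|^2>0$.

Let $f_1(\zeta)$ and $f_2(\zeta)$ be the infima of $F_\zeta$ over $B$ and over its complement. Both are continuous. Along $\zeta(s)$, the difference $f_2-f_1$ is negative at $s=1$ and increases strictly to infinity. It vanishes at some $s_*>1$. Put $\zeta_*=\zeta(s_*)$, $d=\dot\zeta(s_*)$, and $\omega=d'\Pi_{\theta_0}\zeta_*$. Differentiating (S.3) gives $d'\Pi_\theta\zeta_*\ge\omega+\delta$ for $\theta\notin B$.

As $\zeta\to\zeta_*$, the minimizers of $F_\zeta$ on $B$ converge to $\theta_0$, by lower semicontinuity. Thus (S.1) shows that, almost everywhere on a small ball $U$ around $\zeta_*$,
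$$d'e\le\omega+\delta/3\ \text{ if } f=f_1,\qquad d'e\ge\omega+2\delta/3\ \text{ if } f=f_2.$$
Both cases have positive measure, because the open sets $\{f_1<f_2\}$ and $\{f_2<f_1\}$ meet $U$.

Suppose that $\nu=0$. The singular part of the Hessian of $\|\xi\|^2-f$ is positive semidefinite with zero trace, so it vanishes. Hence $d'e\in W^{1,1}(U)$. Composing $d'e$ with a smooth function that rises from 0 to 1 inside the gap gives a nonconstant function on $U$ with zero weak gradient. This is impossible.

**Step 2: (b′) implies that $\Omega$ factors.** Suppose that $\Omega(b)$ is not of the form $(b'Sb)\Omega_0$. Let $B_0$ be an open ball on which $\rho$ is bounded. We first construct a non-global local minimum of $Q_\xi$ in $B_0$. The device, inspecting the cubic term at a degenerate critical point, comes from the study of the two-piece property in differential geometry (see Banchoff 1970).

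If every directional derivative of $\Omega(b(\theta))$ were a multiple of $\Omega(b(\theta))$ throughout $B_0$, then $\Omega/\mathrm{tr}\,\Omega$ would equal a constant $\Omega_0$ there. The polynomial identity $\Omega(b)=\{\mathrm{tr}\,\Omega(b)\}\Omega_0$ would then hold for all $b$, contrary to our assumption. So there are $\theta_0\in B_0$ and $d_1$ such that $\partial_{d_1}\Omega(b_0)$ is not a multiple of $\Omega(b_0)$, where $b_0=b(\theta_0)$.

A nonsingular linear transformation of the moments leaves the family $\{Q_\xi\}$ unchanged, so we may take $\Omega(b_0)=I_r$. Complete $b_0,d_1$ to a basis $b_0,d_1,\dots,d_p$, and put $\Gamma=(d_1,\dots,d_p)$. Then
$$\Omega(b_0+\Gamma t)=I_r+2A(t)+\Omega(\Gamma t),\qquad A(t)=\sum_jt_jA_j,$$
where the $A_j$ are symmetric. The matrix $A_1$ has orthonormal eigenvectors $\ell$ and $v$ with different eigenvalues. Replacing $d_j$ by $d_j-(\ell'A_j\ell)b_0$ subtracts $(\ell'A_j\ell)I_r$ from $A_j$. We may therefore assume that
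$$\ell'A(t)\ell=0\ \text{ for all } t,\qquad v'A_1v\ne0.$$

Define the positive definite matrix $C$ by $t'Ct=\ell'\Omega(\Gamma t)\ell$. Given an $r\times p$ matrix $W$ with $W'\ell=0$, define $Y$, and hence $\xi$, by
$$Y(b_0+\Gamma t)=\ell+2A(t)\ell+Wt.$$
We apply the identity $g'\Omega^{-1}g=2\ell'g-\ell'\Omega\ell+(g-\Omega\ell)'\Omega^{-1}(g-\Omega\ell)$ with $g=Y(b_0+\Gamma t)$ and $\Omega=\Omega(b_0+\Gamma t)$. Here $2\ell'g-\ell'\Omega\ell=1-t'Ct$ and $g-\Omega\ell=Wt-\Omega(\Gamma t)\ell$. We obtain
$$Q_\xi(b_0+\Gamma t)=1+t'(W'W-C)t-2(Wt)'\Omega(\Gamma t)\ell-2(Wt)'A(t)Wt+O(\|t\|^4). \tag{S.4}$$

The orthogonal complement of $\ell$ has dimension $r-1\ge p$. We can thus choose $W$ with $W'\ell=0$, $W'W=C$, and first column $\sqrt{C_{11}}\,v$. For both $W$ and $-W$, the quadratic term in (S.4) vanishes. The two coefficients of $t_1^3$ add up to $-4C_{11}v'A_1v\ne0$. For at least one sign, therefore, $Q_\xi$ takes values below 1 arbitrarily close to $b_0$. Fix this sign and a point $\theta_1\in B_0$ with $Q_\xi(\theta_1)<1$.

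Now multiply $W$ by $1+\epsilon$. For small $\epsilon>0$, we still have $Q_\xi(\theta_1)<1=Q_\xi(\theta_0)$, while the quadratic term in (S.4) is positive definite. Thus $\theta_0$ is a strict, non-global local minimizer of $Q_\xi$.

The point $\theta_0$ is regular for this $\xi$. Otherwise $Y(\xi-\Pi_{\theta_0}\xi)$ would vanish on a plane containing $b_0$. On that plane, $Q_\xi(b)=\|\Pi_b\Pi_{b_0}\xi\|^2\le Q_\xi(b_0)$, which contradicts strictness.

Choose a closed ball $B\subset B_0$ centered at $\theta_0$ that consists of regular points and on which $Q_\xi>1$ except at $\theta_0$. Since $\rho$ is bounded on $B_0$, for large $k$ the function $F_{k\xi}=k^2Q_\xi+\rho$ attains its minimum over $B$ in the interior. This minimum is at least $k^2$ and so exceeds $F_{k\xi}(\theta_1)$. This contradicts (b′).

**Step 3: (b′) determines the penalty.** We now have $\Omega(b)=(b'Sb)\Omega_0$, with $S$ and $\Omega_0$ positive definite. Put $\sigma^2(\theta)=b(\theta)'Sb(\theta)$ and $h=\sigma^2\rho$. In this step, "quadratic" means a polynomial of degree at most two.

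*Claim 1. For every quadratic $q$, every local minimizer of $h+q$ is global.*

Let $\theta_0$ be a local minimizer, and adjust the constant term so that $(h+q)(\theta_0)=0$. Write $q=b(\theta)'Tb(\theta)$ with $T$ symmetric. For large $k$, $T+kS$ is positive definite. As $r\ge p+1$, there is a $Y$ with $Y'\Omega_0^{-1}Y=T+kS$. Then $F_\xi=k+(h+q)/\sigma^2$, which has a local minimum of value $k$ at $\theta_0$.

If $\theta_0$ were not regular, some unit vector $b\perp b_0=b(\theta_0)$ would satisfy
$$Q_\xi(b)=\|\Pi_b\Pi_{b_0}\xi\|^2\le\|\Pi_b\Pi_{b_0}\|^2\,Q_\xi(b_0).$$
The maximum of $\|\Pi_b\Pi_{b_0}\|$ over such $b$ is less than one and does not depend on $k$. Since $Q_\xi=k+O(1)$ uniformly on $\mathbb P$, this is impossible for large $k$. Hence (b′) gives $h+q\ge0$ everywhere.

*Claim 2. Let $g$ be the restriction of $h+q$ to a line. If $t_1<t_2<t_3$ and $g(t_2)<\min\{g(t_1),g(t_3)\}$, then $\min_{[t_1,t_3]}g=\inf_{\mathbb R}g$.*

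Use affine coordinates $(t,z)$ in which the line is $\{z=0\}$. Minimize $h+q+k\|z\|^2$ over $[t_1,t_3]\times\{\|z\|\le1\}$. By lower semicontinuity, as $k\to\infty$ the minimum values tend to $\min_{[t_1,t_3]}g$, and the minimizers accumulate only at points $(t,0)$ that attain this value. The minimizers are therefore eventually interior. By Claim 1, the minimum values are then at most $\inf_{\mathbb R}g$, which proves Claim 2.

*Claim 3. If $h$ is finite at three points of a line, then it is finite and quadratic on that line.*

Write $h(t)$ for the restriction, and suppose that the claim fails. We use brackets for second divided differences. There are points $s_1<s_2<s_3$ at which $h$ is finite, points $t_1<t_2<t_3$, and constants $c_2>c_1>h[s_1,s_2,s_3]$ such that $h(t)-c_2t^2$, plus a suitable linear term, is smaller at $t_2$ than at $t_1$ and $t_3$. To see this, consider two cases.

- If $h$ is finite, then its second divided differences are not all equal. Take $h[s_1,s_2,s_3]<c_1<c_2<h[t_1,t_2,t_3]$.
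- If $h$ is infinite at some point, then two points of finiteness lie on the same side of it. These three points serve as $t_1,t_2,t_3$ for any $c_2$.

By Claim 2, $h(t)-c_2t^2$ is bounded below by an affine function. Hence $g(t)=h(t)-c_1t^2$ satisfies $g(t)/|t|\to\infty$ as $|t|\to\infty$. Also $g[s_1,s_2,s_3]<0$. Shift the origin to $s_2$.

The minima of $g(t)-at$ over $t\le0$ and over $t\ge0$ are finite and concave in $a$, hence continuous. The first is nondecreasing and tends to $-\infty$ as $a\to-\infty$. The second is nonincreasing and tends to $-\infty$ as $a\to\infty$. They therefore have a common value $g_*$ at some $a$, and we absorb this linear term into $g$. Since $g[s_1,0,s_3]<0$, we have $g(0)>g_*$. So $g_*$ is attained at points $t_-<0<t_+$.

Choose $t_0<t_-$ with $g(t_0)>g_*$. For small $\epsilon>0$, the function $g(t)-\epsilon t$ is smaller at $t_-$ than at $t_0$ and $0$. It is at least $g_*$ on $[t_0,0]$, but it is below $g_*$ at $t_+$. This contradicts Claim 2 and proves Claim 3.

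Applying Claim 3 to lines through $B_0$ shows that $h$ is finite everywhere. It is then quadratic on every line. Lagrange interpolation in each coordinate shows that $h$ is a polynomial, and restriction to lines shows that its degree is at most two. Thus $h=b(\theta)'Rb(\theta)$, and $R$ is positive semidefinite because $h\ge0$. This proves (c).

**Step 4: (c) implies (a) and (b).** Under (c),
$$F_\xi(\theta)=\frac{b(\theta)'(Y'\Omega_0^{-1}Y+R)\,b(\theta)}{b(\theta)'S\,b(\theta)}.$$
Local minima of a Rayleigh quotient are global, which gives (b).

Moreover, $f$ is the smallest eigenvalue of $Z'Z+\tilde R$, where $\tilde R=S^{-1/2}RS^{-1/2}$ and $Z=\Omega_0^{-1/2}YS^{-1/2}$ is an invertible linear function of $\xi$. So $f$ is smooth outside the algebraic set $\mathcal D$ on which $Z'Z+\tilde R$ has a multiple eigenvalue. By (F.2), it suffices to show that $\dim\mathcal D\le N-2$.

Symmetric matrices with a multiple eigenvalue have codimension two, and $Z\mapsto Z'Z+\tilde R$ is a submersion where $Z$ has rank $p+1$. This bounds the dimension of the full-rank part of $\mathcal D$. The matrices of rank at most $p$ form an irreducible algebraic set of dimension at most $N-1$. This set is not contained in $\mathcal D$, as is seen from a large multiple of a matrix with distinct singular values, one of which is zero. Its intersection with $\mathcal D$ therefore has dimension at most $N-2$. This proves (a). $\square$

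**Derivation of (3.3).** If $\Sigma=S\otimes\Omega_0$, then $\mathrm{vec}\,Z=\xi$. The second-order term of $l_0$ under the perturbation $Z+K$ is
$$\|Kv_0\|^2-\sum_{j=1}^p\frac{\{v_j'(Z'K+K'Z)v_0\}^2}{l_j-l_0}.$$
The trace of this quadratic form in $K$ is $\frac12\Delta f$, and it equals the right-hand side of (3.3).

## C Proof of Corollary 3.3

The statements about the ELIC follow from Theorems 3.1 and 3.2, because $\varphi>0$.

Suppose that statistics $T_n$ are asymptotically unbiased on a nonempty open set $O$. For large $n$, $d\mu_{n,\tau}=(1+n^{-1/2}\tau'u)\,d\mu_0$ defines a distribution, and this sequence satisfies (A.2). Its log likelihood ratio with respect to $\mu_0$ is $G_n(\tau)=\tau'\xi_n-\|\tau\|^2/2+o_p(1)$. The experiments therefore converge to $\{N(\tau,I_N):\tau\in O\}$.

The asymptotic representation theorem (van der Vaart 1998, Theorem 9.3) gives a randomized statistic $T$ in the limit experiment whose law under each $\tau\in O$ is the limit law of $T_n$. Let $\bar T(\xi)$ be its average over the randomization. By (3.1),
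$$\int\varphi(\xi-\tau)\,\big\{(\bar T-\mathcal E)\,d\xi-2\,d\nu\big\}=0\qquad\text{for all }\tau\in O,$$
and the integral converges absolutely. Uniqueness of Laplace transforms gives $(\bar T-\mathcal E)\,d\xi=2\nu$. Since $\nu$ is singular, $\nu=0$, and (c) holds by Theorem 3.2. $\square$

## D Proof of Proposition 3.4

Under $\mu_0$, let a group label $k$ be uniform on $\{1,\dots,r\}$, and let $z$ be $\sqrt r$ times the $k$-th unit vector. Let $x$ and $\tilde x$ be independent random signs, independent of $k$, and put $w=kx+\epsilon\tilde x$ with $\epsilon>0$. Condition (A.1) holds. After an orthogonal transformation of $\xi$ into $(\alpha,\eta)\in\mathbb R^r\times\mathbb R^r$,
$$Q_\xi(\theta)=\sum_{k=1}^r\frac{\{(k-\theta)\alpha_k+\epsilon\eta_k\}^2}{(k-\theta)^2+\epsilon^2}.$$

Let $I_k$ be the set of $\theta$ whose nearest group label is $k$. On $I_k$, put $t=(k-\theta)/\epsilon$. Then
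$$Q_\xi(\theta)=\frac{(t\alpha_k+\eta_k)^2}{1+t^2}+\sum_{j\ne k}\alpha_j^2+O(\epsilon),$$
uniformly in $\theta\in I_k$ and bounded $\xi$. For bounded $t$, the remainder is smooth in $(t,\epsilon,\xi)$ and vanishes at $\epsilon=0$.

On $\mathcal O=\{\prod_k\alpha_k\ne0\}$, the first term has a single zero, which is a nondegenerate minimum, and a positive limit as $|t|\to\infty$. By the implicit function theorem, $\min_{I_k}Q_\xi\to\sum_{j\ne k}\alpha_j^2$ in $C^2$ on compact subsets of $\mathcal O$. We index $f$, $\beta$, and $\nu$ by $\epsilon$. Since $f_\epsilon$ is the smallest of these $r$ minima,
$$f_\epsilon\to f_0=\|\alpha\|^2-\max_k\alpha_k^2,\qquad\beta_\epsilon\to r-1,$$
uniformly on compact subsets of $\mathcal O$, up to null sets.

Write $\frac12\Delta f_0=(r-1)\,d\xi-\nu_0$. This is the measure for best subset selection of size one, computed for $r=2$ in Example 1 of Hansen and Sokol (2014). It is concentrated on the sets $\{|\alpha_j|=|\alpha_k|\}$ with $j\ne k$. These meet the complement of $\mathcal O$ in dimension $N-2$, so $\nu_0$ is concentrated on $\mathcal O$ by (F.2). By (2.1), $\nu_\epsilon\to\nu_0$ as distributions on $\mathcal O$. The measures are nonnegative, and hence
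$$\liminf_{\epsilon\to0}\int\varphi\,d\nu_\epsilon\ge\int\varphi\,d\nu_0 .$$

The functions $f_\epsilon$ and $f_0$ are homogeneous of degree two, so $\xi'e=f$ for each of them. The proof of (S.2) applies to all of them and gives
$$\int\varphi\,d\nu_\epsilon=E_0[\beta_\epsilon]-E_0[f_\epsilon],\qquad\int\varphi\,d\nu_0=r-1-E_0[f_0]=E\Big[\max_k\alpha_k^2\Big]-1.$$
Since $\beta_\epsilon\le N$ and $0\le f_\epsilon\le\|\xi\|^2$, Fatou's lemma and dominated convergence give $\limsup\int\varphi\,d\nu_\epsilon\le\int\varphi\,d\nu_0$. The result follows from (3.1). $\square$
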